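# The Price of a Transition in Episodic Fixed-Horizon Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC bound of Dann and Brunskill for episodic MDPs is proportional to the largest number of successors of a state-action pair. Later work traded this factor for logarithms and lower-order terms. We ask what each possible transition really costs. Consider $S$ states, $A$ actions, horizon $H$, known time-dependent rewards, and $B$ possible transitions in total. We give a polynomial-time algorithm that needs $O\big((B+SA\ln\frac1\delta)H^2/\epsilon^2\big)$ episodes for every $\epsilon\le H/\ln^2H$. The bound hides no logarithms, and $\epsilon$ need not be small in terms of $S$ or $A$. We prove a matching lower bound for every assignment of successor counts between $2$ and $\min\{\ln H,\sqrt S\}$. The upper bound also holds when the objective is any known bounded function of the trajectory. In that setting it is tight for all successor counts between $2$ and $\min\{S,H\}$.

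## 1 Introduction and Motivation

A warehouse robot works shifts of $H$ steps, and the value of being at a loading dock depends on the hour. In an aisle, a command has two outcomes: the robot advances or it slips. At a busy junction it may have ten. The designer can usually bound these numbers without knowing any probability. How many shifts of learning does each extra outcome add?

Dann and Brunskill [1] proved that $\tilde O(CSAH^2\epsilon^{-2}\ln\frac1\delta)$ episodes suffice for $\epsilon\le1$ when no state-action pair has more than $C$ successors. Their lower bound does not involve $C$. Later analyses removed $C$ from the leading term, which suggests that it is an artifact. However, those analyses pay logarithmic factors and add terms that are quadratic in $S$. In a sparse MDP, these costs can far exceed the factor they replace.

We determine the answer for sparse MDPs up to absolute constants. Let the pair $(s,a)$ have at most $C_{s,a}$ successors, and put $B=\sum_{s,a}C_{s,a}$. If $2\le C_{s,a}\le\min\{\ln H,\sqrt S\}$, then under the mild conditions of Theorems 1 and 2 the sample complexity is

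$$\Theta\Big(\frac{H^2}{\epsilon^2}\Big(B+SA\ln\frac1\delta\Big)\Big).$$

Each possible transition therefore costs order $H^2/\epsilon^2$ episodes. In this regime the factor $C$ of [1] is necessary, although it adds to $\ln\frac1\delta$ instead of multiplying it. Every other logarithm can be removed, over the whole range $\epsilon\le1$ considered there.

To our knowledge, the only earlier PAC bound for general episodic MDPs that is tight up to constants is that of Zamir et al. [6]. It concerns time-dependent transitions and needs $\epsilon$ to be smaller than $1/S$.

The main new idea in our upper bound is to explore with visit counts that fade. Count-based exploration loses a logarithm through the sum $\sum 1/n$. Our agent remembers only a fraction of about $1/\ln(H/\epsilon')$ of its past, where $\epsilon'=\epsilon/H$. This changes the usual guarantee by only a constant. But the agent then holds a logarithmic factor more data than it remembers, and the two logarithms cancel.

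## 2 Problem Setting and Notation

We use the model of [1]. An episode starts in a fixed state and lasts $H\ge3$ steps. We write $i=(s,a)$ for a state-action pair. The rewards $r_t(i)\in[0,1]$ are known and may depend on the step $t$. The next-state distribution $p_i$ is unknown, does not depend on $t$, and is supported on at most $C_i\le S$ states. The agent knows the numbers $C_i$ but need not know the supports.

A policy is deterministic and may depend on the step. It generates a trajectory $\tau=(i_1,\dots,i_H,s_{H+1})$ with total reward $R(\tau)$. We write $\mathbb E_\pi$ for expectation under the true kernel and $\mathbb E^q_\pi$ for expectation under another kernel $q$. Let $R^\pi=\mathbb E_\pi R$, and fix an optimal policy $\pi^*$ with value $R^*$.

The *sample complexity* $N^*$ is the least $N$ for which some algorithm, on every such MDP, with probability at least $1-\delta$, plays at most $N$ episodes with $R^\pi<R^*-\epsilon$.

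**Notation.** The letter $c$ denotes positive absolute constants that may change from line to line. The Hellinger distance is given by $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. It satisfies $h^2\le \min\{2,\mathrm{KL}\}$, and for $0\le f\le1$,

$$\big|\sqrt{Pf}-\sqrt{Qf}\big|\le h,\qquad Pf\le 2Qf+2h^2,\qquad |Pf-Qf|\le h. \tag{1}$$

**Cut trajectories.** Given rates $\kappa_i\in[0,1]$, imagine cutting the episode just before the transition of step $t$ with probability $\kappa_{i_t}$. The *cut trajectory* records everything up to the cut, and whether a cut occurred. Define

$$\omega_t=\prod_{t'<t}(1-\kappa_{i_{t'}}),\qquad g_\kappa(\tau)=1-\omega_{H+1}=\sum_t\omega_t\kappa_{i_t}.$$

Then $\mathbb E_\pi g_\kappa$ is the probability of a cut, and

$$\tfrac12\min\Big\{1,\sum_t\kappa_{i_t}\Big\}\le g_\kappa\le\min\Big\{1,\sum_t\kappa_{i_t}\Big\}. \tag{2}$$

Cuts are a device for planning and analysis. Real episodes always last $H$ steps.

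## 3 Upper PAC Bound

Our algorithm, FADE, first explores without looking at the rewards. It then produces $3SA$ candidate policies and selects one. With a large absolute constant $c_1\ge1$, its parameters are

$$\ell=\lceil\ln(20/\delta)\rceil,\qquad \gamma_i=C_i+\ell,\qquad D=\sum_i\gamma_i,\qquad M=\big\lceil c_1(H^2/\epsilon^2+\ln^4H)\big\rceil,$$

$$\iota=\ln(MH),\qquad \beta=1920\lceil\iota\rceil,\qquad K=DM,\qquad \alpha=\iota/K.$$

Write $\eta=e^{-\ell}$. We have $\gamma_i\ge4$, $\iota\ge1$, $\alpha\le\frac12$ and $\beta\iota\le c\sqrt M$, with $c$ independent of $c_1$. Wherever an estimate is undefined, we use a self-loop.

> **Algorithm FADE**
>
> **Explore.** Set all scores $u^1_i=1$. For $k=1,\dots,K$:
>
> 1. Let $\kappa^k_i=1/u^k_i$ and $g_k=g_{\kappa^k}$. Let $p^k$ be the empirical kernel of the earlier steering runs. Choose $\pi^k$ to maximize $\mathbb E^{p^k}_\pi g_k$.
> 2. Execute $\pi^k$ twice, giving a *steering run* $\tau_k$ and a *recorded run* $\tau'_k$.
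> 3. Using $\tau_k$ and the rates $\kappa^k$, set
> $$v^k_i=\frac1{\beta\gamma_i}\sum_t\omega_t\mathbb 1\{i_t=i\},\qquad u^{k+1}_i=1+(1-\alpha)(u^k_i-1)+v^k_i.$$
>
> **Fix the rates.** Let $T_i=\sum_kv^k_i$. If $T_i<1$, put $\kappa^\circ_i=1$. Otherwise let $L_i$ be the largest power of two not exceeding $\min\{T_i,MH\}$, and put
> $$m_i=\beta\gamma_iL_i/8,\qquad \kappa^\circ_i=\min\{1,\sqrt M\,\gamma_i/m_i\}.$$
> Call $i$ *short* if $T_i\ge1$ and it has fewer than $m_i$ recorded samples. Put $\kappa_i=1$ for short pairs and $\kappa_i=\kappa_i^\circ$ for the others.
>
> **Correct.** Repeat for $3SA$ rounds:
>
> 1. For each $i$ with $\kappa_i<1$, let $q_i$ be the empirical distribution of its first $2^jm_i$ recorded samples, with $j\ge0$ as large as possible.
> 2. Choose a candidate $\pi$ to maximize $\mathbb E^q_\pi\varphi$, where $\varphi=\frac1H\sum_t\omega_tr_t(i_t)-g_\kappa$ uses the rates $\kappa$.
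> 3. Execute the candidate $4\ell M$ times and add the samples to the record.
>
> **Select.** Run median elimination on the candidates, with accuracy $H/\sqrt M$ and failure probability $\eta$. Play the winner forever.

Both maximizations are ordinary dynamic programs (Appendix A). Each exploration policy is executed twice so that the sample sizes $m_i$ are independent of the recorded samples.

### 3.1 PAC Analysis

**Theorem 1.** *For all $\epsilon\in(0,H]$ and $\delta\in(0,1)$, FADE commits to a policy after at most*

$$c\,\Big(B+SA\ln\frac1\delta\Big)\Big(\frac{H^2}{\epsilon^2}+\ln^4H\Big)$$

*episodes. With probability at least $1-\delta$, this policy is $\epsilon$-optimal.*

The term $\ln^4H$ is dominated whenever $\epsilon\le H/\ln^2H$, and in particular for every $\epsilon\le1$.

**Relation to other analyses.**

- The key tool of [1] is a Bellman equation for the variance. We instead compare laws of whole trajectories in Hellinger distance, as in [14]. The proof therefore does not need the rewards to be additive.
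- Exploration bonuses of order $1/n$ are used in [15]. Our score update is essentially a Frank–Wolfe step for a logarithmic barrier, an objective used for exploration in [16]. We take constant steps along observed trajectories. The logarithm then cancels without first estimating the occupancy of every pair accurately.
- Penalizing uncertain pairs by termination is a form of the pessimism in [18].
- As in MOSS [17] and in [6], we take no union bound over pairs. The fixed policy $\pi^*$ rarely meets a badly estimated pair. A policy that we choose may seek one out, but executing that policy repairs the estimate.

We state four lemmas with short sketches. Complete proofs are in Appendix B. The first is a version of the known chain rule for Hellinger distance [13].

**Lemma 1 (Comparing kernels).** *Fix a policy $\pi$ and rates $\kappa$. Let $P$ and $Q$ be the laws of the cut trajectory under $p$ and $q$. Suppose $(1-\kappa_i)h^2(p_i,q_i)\le\lambda\kappa_i+x_i$ for all $i$, where $\lambda,x_i\ge0$. Then*

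$$h^2(P,Q)\le60\Big(\lambda\,\mathbb E_\pi g_\kappa+\mathbb E_\pi\min\Big\{1,\sum_t\omega_tx_{i_t}\Big\}\Big).$$

*Proof sketch.* Compare both processes with the one driven by the average of the two kernels.

**Lemma 2 (Coverage by the scores).** *With probability at least $1-3\eta$, we have $\frac1K\sum_k\mathbb E_{\pi^*}g_k\le c\beta\iota/M$.*

*Proof sketch.* The potential $\sum_i\gamma_i\ln u_i$ never exceeds $D\iota$, and fading removes at most $2D\iota$ from it. This bounds the cut probabilities of the policies played. These dominate the cut probability of $\pi^*$, up to a constant and small errors.

**Lemma 3 (Coverage by the record).** *With probability at least $1-4\eta$, both $\mathbb E_{\pi^*}g_{\kappa^\circ}$ and $\mathbb E_{\pi^*}g_\kappa$ are at most $c/\sqrt M$.*

*Proof sketch.* For a well-visited pair, $m_i/\gamma_i$ is about $\beta\iota$ times its average score. This cancels the factor $\beta\iota$ in Lemma 2.

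**Lemma 4 (A good candidate).** *With probability at least $1-14\eta$, some candidate $\pi$ satisfies $R^\pi\ge R^*-cH/\sqrt M$.*

*Proof sketch.* A poor candidate must rely on unusually bad estimates. Each round spent on it uses up a unit of their total error, and there are at most $SA$ units.

**Proof of Theorem 1.** Among $n$ arms with rewards in $[0,1]$, median elimination finds an $\epsilon'$-optimal arm with probability $1-\eta$, using $O(n\epsilon'^{-2}\ln\frac1\eta)$ pulls [12, Theorem 10]. By Lemma 4, the winner is $cH/\sqrt M$-optimal with probability at least $1-15\eta\ge1-\delta$. This accuracy is at most $\epsilon$ when $c_1$ is large. The number of episodes is $2DM+O(SA\ell M)=O(DM)$. Finally, $D\le c(B+SA\ln\frac1\delta)$ because $B\ge SA$. ∎

The same proof gives three extensions.

**Corollary 1.** *Let $\epsilon\le H/\ln^2H$.*

*(a) The bound of Theorem 1 holds when $R$ is any known function of the trajectory with values in $[0,H]$ and policies may depend on the history. Planning may then be expensive.*

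*(b) If transitions depend on the step and have at most $C$ successors, then $O(SAH^3(C+\ln\frac1\delta)/\epsilon^2)$ episodes suffice.*

*(c) After $O((B+SA\ln\frac{SA}\delta)H^2/\epsilon^2)$ episodes without rewards, one can output a kernel that, with probability $1-\delta$, gives the trajectory law of every policy to within $\epsilon/H$ in total variation.*

## 4 Lower PAC Bound

```
                      wait
                       ↺
start → binary tree → leaf → launch state ⇒ gate → cycle of prime length
```

*Figure 1: The hard MDPs. Only the transitions marked ⇒ are unknown.*

**Theorem 2.** *Let $S\ge32$, $A\ge2$, $H\ge4\log_2S$, $\epsilon\le H/100$ and $\delta\le1/16$. For every choice of the numbers $C_i\in\{2,\dots,S\}$,*

$$N^*\ge c\,\frac{H^2}{\epsilon^2}\Big(\sum_i\min\{C_i,\Lambda\}+SA\ln\frac1\delta\Big),\qquad\Lambda=\min\{\ln H,\sqrt S\}.$$

*This holds even if the supports are known and the rewards depend only on the state and the step. For the objectives of Corollary 1(a), it holds with $\Lambda=H$.*

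*Proof sketch.* The agent picks one launch pair and a time at which to use it. Through the cycles, that time selects a sign vector $x$, and every sign vector is available. Each launch pair has slightly biased transition probabilities, which assign a sign to each edge of a graph.

For one pair, these signs have the form $y_uy_v$, and the agent profits by choosing $x=y$. For the other pairs, the signs are random and no $x$ fits them well. The graph has no short cycles, so the two cases look alike until the agent has learned the signs of a constant fraction of the edges. This takes order $C_iH^2/\epsilon^2$ trials of pair $i$. Appendix C has the complete proof.

For additive rewards, some cap on $C_i$ is unavoidable. For small $\epsilon$, the upper bound of [3] exceeds $SAH^2/\epsilon^2$ by only logarithmic factors, whatever the branching.

## 5 Related Work on Fixed-Horizon Sample Complexity

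**Bounds with logarithmic factors.** Bounded branching was used by Lattimore and Hutter [2] for discounted MDPs, and then in [1], whose bound hides a factor $\ln^4(SH/\epsilon)$ among others. Dann et al. [3] obtain $\tilde O(SAH^2/\epsilon^2+S^2AH^3/\epsilon)$. For time-independent rewards, the dependence on the horizon is improved in [4, 7], still with logarithms and terms superlinear in $S$. For time-dependent transitions, Zhang et al. [5] obtain $\tilde O(SAH^3/\epsilon^2)$ at every accuracy.

For reward-free exploration, Jin et al. [10] prove a lower bound of $\Omega(S^2AH^2/\epsilon^2)$, which is matched up to logarithms in [22]. Corollary 1(c) matches it up to a constant when $\ln(A/\delta)=O(S)$.

**Bounds up to constants.** Domingues et al. [8] prove the lower bound $\Omega(SAH^3\epsilon^{-2}\ln\frac1\delta)$ for time-dependent transitions, on instances with two successors. They also indicate the stationary version, which is the second term of Theorem 2. Zamir et al. [6] match the former bound when $\epsilon\le1/(S\ln^2(eHSA))$ and $\delta\ge e^{-SAH}$. Their result allows dense transitions. For bounded branching, Corollary 1(b) matches the lower bound for all $\epsilon\le H/\ln^2H$ and arbitrarily small $\delta$.

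**Sources of the lower bound.** The closest work is by Chen [9]. He shows that, with time-independent rewards, the minimax regret can exceed the contextual-bandit rate by a factor of order $\sqrt{\ln\ln\ln S}$. His construction also lets the remaining time decide which successors are valuable, and also uses good arms that are hard to recognize, as in grouped bandits [21]. It uses $2^m$ successors to gain a factor $\ln m$ in sample size, whereas ours gains a factor linear in the number of successors.

The tree and the waiting state follow [8]. Cycles of prime length are a classical device for unary automata [19]. Lemma C.2 uses the information-percolation method [20].

## 6 Conclusion

In sparse episodic MDPs, the sample complexity is governed by the total number of possible transitions, however they are spread over states and actions. A simple model-based algorithm attains it up to a constant.

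We do not know whether the additive $\ln^4H$ can be removed when $\epsilon>H/\ln^2H$. Our two bounds also do not meet for additive rewards when the successor counts are much larger than $\min\{\ln H,\sqrt S\}+\ln\frac1\delta$.

## Appendix A: Planning and Runtime

Start from $U_{H+1}=0$ and write $i=(s,a)$. The exploration and correction problems are solved, respectively, by

$$U_t(s)=\max_a\big[\kappa^k_i+(1-\kappa^k_i)\,p^k_iU_{t+1}\big],\qquad U_t(s)=\max_a\big[r_t(i)/H-\kappa_i+(1-\kappa_i)\,q_iU_{t+1}\big].$$

The resulting policies are also optimal among history-dependent policies. An empirical row has at most $C_i$ nonzero entries, so each problem takes $O(HB)$ operations. FADE solves $K+3SA$ of them.

## Appendix B: Detailed Proofs for the Upper PAC Bound

### B.1 Probabilistic tools

Give each pair $i$ two independent infinite lists of independent draws from $p_i$. Steering runs read successive entries of the first list. Recorded runs, including those of the correction rounds, read the second. The steering runs are then independent of the second lists.

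Let $\hat p$ be the empirical distribution of $n$ draws from a distribution $p$ on $C$ points. Agrawal [11] proves that $\mathbb E\exp(\theta n\,\mathrm{KL}(\hat p\|p))\le(1-\theta)^{-(C-1)}$ for $0\le\theta<1$. Let $\hat p_{i,n}$ be the empirical distribution of the first $n$ entries of either list. Taking $\theta=\frac12$ gives

$$\Pr\big(h^2(\hat p_{i,n},p_i)>y\big)\le\exp(C_i-ny/2). \tag{3}$$

If $Y\in[0,1]$, convexity gives

$$\mathbb Ee^{-Y}\le e^{-\mathbb EY/2},\qquad\mathbb Ee^{Y/4}\le e^{\mathbb EY/2}. \tag{4}$$

Hence, for an adapted sequence $Y_1,\dots,Y_K\in[0,1]$, with probability at least $1-\eta$,

$$\sum_k\mathbb E[Y_k\mid\text{past}]\le2\sum_kY_k+2\ell. \tag{5}$$

### B.2 Proof of Lemma 1

Let $P_t$ and $Q_t$ be the conditional laws of step $t$ given the history, and let $e_t=h^2(P_t,Q_t)$. Thus $e_t=(1-\kappa_{i_t})h^2(p_{i_t},q_{i_t})$ if there was no earlier cut, and $e_t=0$ otherwise.

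Stop the process just before the first step $\zeta$ at which $e_1+\dots+e_\zeta>\frac14$. Let $Z$ be the event that there is such a step, and put $\zeta=H+1$ otherwise. Let $Y=\sum_{t<\zeta}e_t\le\frac14$. Write $h'$ for the Hellinger distance between the two stopped laws.

Consider a third process with conditional laws $W_t=(P_t+Q_t)/2$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(P_t\|W_t)\le\sum_y\frac{(P_t(y)-Q_t(y))^2}{2(P_t(y)+Q_t(y))}\le e_t,$$

and the same holds for $Q_t$. Use the chain rule for KL, the triangle inequality for $h$, and then (1) applied to $4Y$:

$$h'\le\sqrt{\mathbb E_PY}+\sqrt{\mathbb E_QY}\le2\sqrt{\mathbb E_PY}+h'/2.$$

So $h'^2\le16\,\mathbb E_PY$. By (1) again, $Q(Z)\le2P(Z)+2h'^2$. Outcomes outside $Z$ are unaffected by stopping, so

$$h^2(P,Q)\le h'^2+P(Z)+Q(Z)\le48\,\mathbb E_PY+3P(Z)\le60\,\mathbb E_P\min\Big\{1,\sum_te_t\Big\}.$$

Given the full trajectory, step $t$ is reached uncut with probability $\omega_t$. Insert the assumed bound on $e_t$ and apply Jensen's inequality to the minimum. ∎

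### B.3 Proof of Lemma 2

Let $n_i^k$ be the number of visits to $i$ in the first $k-1$ steering runs. The definitions give

$$g_k(\tau_k)=\sum_i\frac{\beta\gamma_iv_i^k}{u_i^k}\le1,\qquad 0\le u_i^k-1\le\sum_{l<k}v_i^l\le\frac{n_i^k}{\beta\gamma_i}. \tag{6}$$

**The potential.** We have $u_i^{k+1}\ge(1-\alpha)(u_i^k+v_i^k)$ and $v_i^k\le u_i^k$. Therefore

$$\ln u_i^{k+1}-\ln u_i^k\ge \frac{v_i^k}{2u_i^k}-2\alpha.$$

By (6) and Jensen's inequality, $\sum_i\gamma_i\ln u_i^{K+1}\le D\ln(1+MH/\beta)\le D\iota$. Multiply the display by $2\beta\gamma_i$ and sum over $i$ and $k$:

$$\sum_kg_k(\tau_k)\le2\beta D\iota+4\beta D\alpha K=6\beta D\iota. \tag{7}$$

**Atypical estimates.** For $n\ge1$, call $(i,n)$ *atypical* if the steering list satisfies

$$h^2(\hat p_{i,n},p_i)>\frac{8\iota\gamma_i}n+\frac2{MH}.$$

Let $J_i$ be the number of such $n$. Since $4\iota\gamma_i\ge\gamma_i+3\iota$, inequality (3) gives

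$$\mathbb EJ_i\le e^{C_i-4\iota\gamma_i}\sum_{n\ge1}e^{-n/(MH)}\le\frac\eta{MH}.$$

The expected numbers of visits of $\pi^*$ to the pairs are fixed and sum to $H$. By Markov's inequality, with probability at least $1-2\eta$, both of the following hold:

- $\sum_iJ_i\le SA$;
- a trajectory of $\pi^*$ meets a pair with $J_i>0$ with probability at most $1/M$.

**Comparison with $\pi^*$.** If $n_i^k=0$, then $\kappa_i^k=1$. If $n_i^k\ge1$ and $(i,n_i^k)$ is typical, then (6) and the identity $1-\kappa_i^k=\kappa_i^k(u_i^k-1)$ give

$$(1-\kappa_i^k)h^2(p_i,p_i^k)\le\frac{8\iota}\beta\kappa_i^k+\frac2{MH}\le\frac{\kappa_i^k}{240}+\frac2{MH}.$$

Let $b_k(\pi)$ be the probability that $\pi$ meets a pair $i$ for which $(i,n_i^k)$ is atypical. Apply Lemma 1 with $x_i=2$ on those pairs and $x_i=2/(MH)$ elsewhere. For every $\pi$, the cut laws under $p$ and $p^k$ satisfy

$$h^2\le\tfrac14\mathbb E_\pi g_k+60\big(2/M+b_k(\pi)\big).$$

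Now use (1) for $\pi^*$, then the choice of $\pi^k$, and then (1) for $\pi^k$:

$$\mathbb E_{\pi^*}g_k\le4\,\mathbb E^{p^k}_{\pi^*}g_k+\frac cM\le4\,\mathbb E^{p^k}_{\pi^k}g_k+\frac cM\le c\Big(\mathbb E_{\pi^k}g_k+b_k(\pi^k)+\frac1M\Big).$$

Let $Y_k=1$ if $\tau_k$ meets a pair with $(i,n_i^k)$ atypical, and let $Y_k=g_k(\tau_k)$ otherwise. Each atypical $(i,n)$ is met by at most one run, because the count then increases. So (7) gives $\sum_kY_k\le6\beta D\iota+SA$.

By (5), except with a further probability $\eta$, we obtain $\sum_k\mathbb E_{\pi^*}g_k\le c\beta D\iota$. Divide by $K=DM$. ∎

### B.4 Proof of Lemma 3

**The rates $\kappa^\circ$.** Let $\bar u_i=\frac1K\sum_{k\le K}u_i^k$. Summing the score update over $k$ gives

$$T_i\ge\alpha\sum_k(u_i^k-1)=\iota(\bar u_i-1). \tag{8}$$

Fix a trajectory $\tau$. Put $X_k=\sum_t1/u^k_{i_t}$ and $y=\frac1K\sum_k\min\{1,X_k\}$. On the event of Lemma 2, inequality (2) gives $\mathbb E_{\pi^*}y\le c\beta\iota/M$.

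Suppose first that $y\le\frac18$. Then $G=\{k:X_k\le1\}$ has at least $K/2$ elements. By Cauchy–Schwarz, $1/\bar u_i\le\frac4K\sum_{k\in G}1/u_i^k$, and so

$$\sum_t\frac1{\bar u_{i_t}}\le4y\le\frac12.$$

Every pair on $\tau$ therefore has $\bar u_i\ge2$. By (8), it has $T_i\ge\iota\bar u_i/2\ge1$, and hence $1/L_i\le4/(\iota\bar u_i)+2/(MH)$. Since $\kappa_i^\circ\le8\sqrt M/(\beta L_i)$,

$$g_{\kappa^\circ}(\tau)\le\frac{128\sqrt M}{\beta\iota}\,y+\frac1{\sqrt M}.$$

If instead $y>\frac18$, then $g_{\kappa^\circ}\le8y$. Taking expectations,

$$\mathbb E_{\pi^*}g_{\kappa^\circ}\le\Big(8+\frac{128\sqrt M}{\beta\iota}\Big)\frac{c\beta\iota}M+\frac1{\sqrt M}\le\frac c{\sqrt M}.$$

**Short pairs.** Define $v_i'^k$ from $\tau'_k$ in the same way as $v_i^k$ from $\tau_k$. Pair $i$ has at least $\beta\gamma_i\sum_kv_i'^k$ recorded samples. So if $i$ is short, some power of two $L\in[1,MH]$ satisfies

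$$T_i\ge L\qquad\text{and}\qquad\sum_kv_i'^k<L/8. \tag{9}$$

Fix $L$. Stop after the first $k$ with $\sum_{l\le k}v_i^l\ge L$, or after $K$. Up to and including that $k$, we have $u_i^k\le2L$. By (6) and its analogue for $\tau_k'$, the variables

$$Y_k=\frac{\beta\gamma_iv_i^k}{2L},\qquad Y'_k=\frac{\beta\gamma_iv_i'^k}{2L}$$

lie in $[0,1]$. Given the past, they are independent and identically distributed. By (4), the stopped process $\exp\sum_k(Y_k/4-Y'_k)$ is a supermartingale.

On the event (9), its exponent ends at or above $\beta\gamma_i/16$. Summing over at most $MH$ values of $L$,

$$\Pr(i\text{ is short})\le MH\,e^{-\beta\gamma_i/16}\le\frac\eta{MH}.$$

By Markov's inequality, except with probability $\eta$, a trajectory of $\pi^*$ meets a short pair with probability at most $1/M$. Then $\mathbb E_{\pi^*}g_\kappa\le\mathbb E_{\pi^*}g_{\kappa^\circ}+1/M$. ∎

### B.5 Proof of Lemma 4

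**Excess errors.** Condition on the steering runs. This fixes $m_i$ and $\kappa_i^\circ$ and leaves the law of the recorded lists unchanged. For pairs with $\kappa_i^\circ<1$ and for $j\ge0$, put $n_{ij}=2^jm_i$. Using the recorded list, define

$$x_{ij}=\max\big\{0,\;h^2(\hat p_{i,n_{ij}},p_i)-2\gamma_i/m_i\big\}.$$

By (3), $\Pr(x_{ij}>y)\le\eta^{2^j}e^{-n_{ij}y/2}$ for $y\ge0$. So $\Pr(x_{ij}>0)\le\eta^{2^j}$ and $\mathbb E[n_{ij}x_{ij}]\le2\eta^{2^j}$. Also $\sum_j\eta^{2^j}\le2\eta$. By Markov's inequality, except with probability $6\eta$,

$$\sum_{i,j}\big(n_{ij}x_{ij}+\mathbb 1\{x_{ij}>0\}\big)\le SA. \tag{10}$$

For these pairs $\gamma_i/m_i=\kappa_i^\circ/\sqrt M$. Hence $\mathbb E\sum_jx_{ij}\le4\eta/m_i\le\eta\kappa_i^\circ/\sqrt M$.

Let $w_i=\mathbb E_{\pi^*}\sum_t\omega_t\mathbb 1\{i_t=i\}$, computed with the rates $\kappa^\circ$. These weights are fixed by the conditioning, and $\sum_iw_i\kappa_i^\circ=\mathbb E_{\pi^*}g_{\kappa^\circ}$. So, except with probability $\eta$,

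$$\sum_{i,j}w_ix_{ij}\le\mathbb E_{\pi^*}g_{\kappa^\circ}/\sqrt M. \tag{11}$$

In a given round, let $x_i=x_{ij}$ for the index $j$ in use, and let $x_i=0$ if $\kappa_i=1$. Then Lemma 1 applies to $q$ with $\lambda=2/\sqrt M$.

**Some round is good.** Call a round *good* if its candidate $\pi$ satisfies $\mathbb E_\pi\min\{1,\sum_tx_{i_t}\}\le1/M$. Call it *costly* if the sum of $x_{i_t}$ over all steps of all its episodes is at least $1$.

By (4), a round that is not good fails to be costly with conditional probability at most $e^{1-2\ell}\le\eta$. So, except with probability $3\eta$, at most $SA$ rounds are neither good nor costly.

The number of costly rounds is at most

$$\sum_{\text{rounds}}\ \sum_i\min\{1,\ x_i\cdot(\text{visits to }i\text{ in the round})\}.$$

Fix $(i,j)$ and consider the rounds that use index $j$ for pair $i$. All but the last of them together contain fewer than $n_{ij}$ visits to $i$. The last contributes at most $\mathbb 1\{x_{ij}>0\}$. By (10), at most $SA$ rounds are costly. There are $3SA$ rounds, so one is good.

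**A good round has a good candidate.** Consider the reward collected up to the cut, divided by $H$, minus the indicator of a cut. This is a function of the cut trajectory with values in $[-1,1]$, and its conditional mean given $\tau$ is $\varphi$. By (1), $|\mathbb E_\pi\varphi-\mathbb E_\pi^q\varphi|\le2h_\pi$, where $h_\pi$ is the distance between the two cut laws. Moreover,

$$R/H-2g_\kappa\le\varphi\le R/H-g_\kappa. \tag{12}$$

Work on the event of Lemma 3. Since $\kappa\ge\kappa^\circ$, the weights $\omega_t$ under $\kappa$ are at most those under $\kappa^\circ$. So Lemma 1 and (11) give $h_{\pi^*}^2\le c/M$ in every round.

For the candidate $\pi$ of a good round, Lemma 1 gives $h_\pi^2\le c(\mathbb E_\pi g_\kappa/\sqrt M+1/M)$. By the AM–GM inequality, $2h_\pi\le\mathbb E_\pi g_\kappa+c/\sqrt M$. Therefore

$$\frac{R^\pi}H\ge\mathbb E_\pi\varphi+\mathbb E_\pi g_\kappa\ge\mathbb E^q_\pi\varphi-\frac c{\sqrt M}\ge\mathbb E^q_{\pi^*}\varphi-\frac c{\sqrt M}\ge\frac{R^*}H-\frac c{\sqrt M}.$$

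The failure probabilities add up to $(4+6+1+3)\eta=14\eta$. ∎

### B.6 Proof of Corollary 1

(a) Use $\varphi=\omega_{H+1}R/H-g_\kappa$. It satisfies (12), and it is the conditional mean of a $[-1,1]$-valued function of the cut trajectory. No other property of the objective was used. The comparison with $\pi^*$ in Lemma 2 remains valid by Appendix A.

(b) Apply Theorem 1 to the MDP whose states are the pairs $(s,t)$.

(c) Run the exploration stage with $\delta/(SA)$ in place of $\delta$, and output the kernel $q$ of the first correction round. By a union bound, with probability at least $1-\delta$, inequality (5) holds, no pair is short, and all $J_i$ and $x_{i0}$ vanish.

On this event, the proofs above apply to every policy in place of $\pi^*$. For every policy, the cut laws are then within $c/\sqrt M$ in total variation. A cut has probability at most $c/\sqrt M$ under both kernels. So the full trajectory laws are also within $c/\sqrt M$. ∎

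## Appendix C: Proof of the Lower PAC Bound

Put $C_i'=\min\{C_i,\Lambda\}\ge2$, $B'=\sum_iC'_i$ and $H'=\lfloor H/2\rfloor$. Fix an algorithm that, on every admissible MDP, makes at most $N$ mistakes with probability at least $1-\delta$. We prove the two terms of Theorem 2 separately.

### C.1 The common frame

Let $n=2^k$ be the largest power of two not exceeding $S/8$. Then $n>S/16$ and $k+3\le H/4$.

The start state is the root of a binary tree with $n$ leaves. Action $1$ moves left and the other actions move right. At a leaf, action $1$ waits, and the other actions move to that leaf's own *launch state*. A pair at a launch state is a *launch pair*. A policy uses at most one launch pair, at a time $t\ge k+2$ of its choice. Rewards are paid only in the last $H'$ steps.

As launch states we choose the $n$ states, other than the start, with the largest sums $\sum_aC'_{s,a}$. The start state contributes at most $SA\le B'/2$ to $B'$. So the launch pairs contribute at least $B'/32$.

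All other pairs will have at most two successors, so the remaining states can be assigned their roles arbitrarily. Unused states are absorbing and pay nothing.

### C.2 The confidence term

This part is the standard argument [8]. Put $\xi=2\epsilon/H'\le\frac14$. In a reference MDP, each launch pair leads with equal probability to one of two absorbing states, of which only the first pays. In the MDP indexed by a launch pair $i$, that pair reaches the paying state with probability $\frac12+\xi$. There, only policies that use $i$ are $\epsilon$-optimal.

Let $n_i$ count the uses of $i$ in the first $2N+1$ episodes, and let $F_i=\{n_i>N\}$. Then $\Pr_i(F_i)\ge1-\delta$. The events $F_i$ are disjoint. So in the reference MDP, some $i$ satisfies both $\Pr_0(F_i)\le\frac12$ and $\mathbb E_0n_i\le(2N+1)/(nA-1)$.

One sample has divergence $\mathrm{kl}(\frac12,\frac12+\xi)\le4\xi^2$. The chain rule and data processing give

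$$4\xi^2\,\mathbb E_0n_i\ge\mathrm{kl}\big(\Pr{}_0(F_i),\Pr{}_i(F_i)\big)\ge\tfrac12\ln\tfrac1\delta-\ln2\ge\tfrac14\ln\tfrac1\delta.$$

Thus $2N+1\ge(nA-1)\ln(1/\delta)/(16\xi^2)>3$. Hence $N\ge cSAH^2\epsilon^{-2}\ln\frac1\delta$.

### C.3 Biases that are hard to recognize

Let $\Delta=70$, and let $d$ exceed a large absolute constant. Put $f=\lfloor\log_\Delta(d/2)\rfloor\ge2$.

**Lemma C.1.** *There is a graph $G_d$ on $\{1,\dots,d\}$ with degrees at most $\Delta$, no cycle of length at most $f$, and $e_d\ge\Delta d/4$ edges.*

*Proof.* Take a maximal graph with the first two properties. Any two vertices of degree below $\Delta$ are within distance $f-1$, since otherwise they could be joined. So there are at most $\Delta^f\le d/2$ such vertices. ∎

For signs $\theta$ on the edges and $x$ on the vertices, define

$$\mathrm{cor}(\theta,x)=\frac1{e_d}\sum_{e=\{u,v\}}\theta_ex_ux_v.$$

We use two distributions for $\theta$:

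- A *planted* $\theta$ has $\theta_{\{u,v\}}=y_uy_v$ for uniform signs $y$. It satisfies $\max_x\mathrm{cor}(\theta,x)=1$.
- A *null* $\theta$ is uniform, conditioned on $\max_x\mathrm{cor}(\theta,x)\le\frac12$.

By Hoeffding's inequality, the conditioning removes probability at most $2^de^{-e_d/8}\le e^{-d}$.

For $0<\xi\le\frac12$, a *sample from $\theta$* is a pair $(e,\sigma)$ of an edge and a sign, drawn with probability $(1+\xi\sigma\theta_e)/(2e_d)$.

**Lemma C.2.** *Draw $\theta$, and then draw $m\le d/(8\Delta^5\xi^2)$ independent samples from it. The laws of the samples in the planted and null cases are within $\frac18$ in total variation.*

*Proof.* At a cost of $e^{-d}$, replace the null $\theta$ by a uniform one. Condition on the sequence of sampled edges, which is independent of $\theta$. Suppose edge $e$ occurs $n_e$ times.

Let $t_e$ be the total variation distance between the laws of the signs observed on $e$ under $\theta_e=1$ and under $\theta_e=-1$. One sign has KL divergence at most $4\xi^2$. Pinsker's inequality gives $t_e^2\le2\xi^2n_e$.

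The two laws share a common part of mass $1-t_e$. We may therefore generate the data as follows. Mark each edge independently with probability $t_e$. On an unmarked edge, draw the observations from the common part. On a marked edge, draw them from the remainder, which depends on $\theta_e$.

The data now depend on $\theta$ only through the marked edges. On a forest, the planted signs are independent and uniform. So the distance is at most the probability that the marked edges contain a cycle.

For $l$ distinct edges, the multinomial counts satisfy $\mathbb E\prod n_e\le(m/e_d)^l$. A given cycle of length $l$ is therefore marked with probability

$$\mathbb E\prod t_e\le\Big(\mathbb E\prod t_e^2\Big)^{1/2}\le(2\xi^2m/e_d)^{l/2}\le\Delta^{-3l}.$$

There are at most $d\Delta^l$ cycles of length $l$. Summing over $l>f$ gives at most $2d\Delta^{-2(f+1)}\le8/d$. Finally, $8/d+e^{-d}\le\frac18$ for large $d$. ∎

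### C.4 The hard MDPs

Let $C_0$ be a large absolute constant. If $B'\le64C_0SA$, then Section C.2 already proves the theorem. Assume otherwise.

Call a launch pair *wide* if $C_i'\ge C_0$. Wide pairs contribute at least $B'/64$ to $B'$. For a wide pair, let $d_i$ be the largest power of two not exceeding $C_i'/(8\Delta)$. Put $W=\sum d_i$ and $d=\max d_i$, both over wide pairs. Then

$$W\ge\frac{B'}{1024\Delta},\qquad d\le\frac{\min\{S,\Lambda\}}{8\Delta},\qquad\frac dW\le\frac18. \tag{13}$$

Launch pairs that are not wide lead to an absorbing state that pays nothing.

**Cycles.** For each prime $\rho\le\Lambda/10$, let $k_\rho$ be the largest integer with $2^{k_\rho}+k_\rho-1\le\rho$. Then $k_\rho\ge\frac13\log_2\rho$. A de Bruijn sequence gives a function $b_\rho:\mathbb Z/\rho\to\{\pm1\}$ that contains every sign pattern of length $k_\rho$ as a consecutive block.

Create states $(\rho,z,\sigma)$ for $z\in\mathbb Z/\rho$ and $\sigma=\pm1$. Each moves to $(\rho,z+1,\sigma)$ under every action. At a step $t>H-H'$, it pays $1$ if $b_\rho(z-t)=\sigma$, and $0$ otherwise. Note that $z-t$ is constant along a trajectory.

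Since $\Lambda\ge C_0$ is large, Chebyshev's estimates give $\Lambda/20\le\sum_\rho\ln\rho\le\Lambda/5$. Hence

$$\sum_\rho k_\rho\ge\Lambda/60\ge d,\qquad\prod_\rho\rho\le H^{1/5},\qquad2\sum_\rho\rho\le S/50.$$

Identify the vertices $1,\dots,d$ with distinct pairs $u=(\rho,z)$, where $1\le z\le k_\rho$. Put $x_u(t)=b_\rho(z-t)$. Entering the state $(u,\sigma)$ at a step $t\le H-H'+1$ earns $H'$ if $\sigma=x_u(t)$, and nothing otherwise.

By the Chinese remainder theorem, $x(t)$ takes every value in $\{\pm1\}^d$ over any $\prod_\rho\rho$ consecutive steps.

**Gates.** For each distinct value of $d_i$, each edge $e=\{u,v\}$ of $G_{d_i}$ with $u<v$, and each sign $\sigma$, create a gate state $(e,\sigma)$. Action $1$ has sign $a=1$, and the other actions have sign $a=-1$. An action of sign $a$ moves to $(u,a)$ or to $(v,a\sigma)$ with equal probability.

If $x_ux_v=\sigma$ at the arrival step, one choice of $a$ makes both destinations pay. Otherwise exactly one destination pays, whichever $a$ is chosen. So the optimal value of the gate is $H'(3+\sigma x_ux_v)/4$.

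There are at most $2\Delta d\le S/4$ gates. The tree and the launch states use at most $3S/8$ states. The whole construction therefore fits in $S$ states.

**Launches.** Put $\xi=16\epsilon/H'\le\frac12$. A wide pair $i$ carries signs $\theta^i$ on $G_{d_i}$, and it moves to the gate given by a sample from $\theta^i$. It has at most $\Delta d_i\le C_i$ successors, and its support does not depend on $\theta^i$.

Using this pair at a step $t\le H-H'-1$, and acting optimally afterwards, has value

$$\frac{H'}4\Big(3+\xi\,\mathrm{cor}\big(\theta^i,x(t+2)\big)\Big).$$

For later steps, $H'$ is replaced by a smaller number. There are at least $H/4\ge H^{1/5}$ steps $t$ between $k+2$ and $H-H'-1$, so every $x$ is available.

Choose one wide pair $i^*$ with probability $d_{i^*}/W$. Give it planted signs, and give the other wide pairs independent null signs. Then $R^*=H'(3+\xi)/4$. Any policy that does not use $i^*$ loses at least $H'\xi/8=2\epsilon$.

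### C.5 The transition term

Run the algorithm for $K'=\lfloor W/(64\Delta^5\xi^2)\rfloor$ episodes. We have $K'\ge1$ because $C_0$ is large. Let $\pi$ be the policy of a uniformly chosen episode among these. By assumption,

$$\Pr(\pi\text{ uses }i^*)\ge1-\delta-N/K'. \tag{14}$$

Compare this with a reference experiment in which all wide pairs are null, so that the run is independent of $i^*$. Let $\mu_i=d_i/(8\Delta^5\xi^2)$. Couple the two experiments so that they share all randomness except the list of samples of $i^*$. By Lemma C.2, we can make the first $\lfloor\mu_{i^*}\rfloor$ entries of that list agree with probability at least $\frac78$.

Let $n_i$ count the uses of $i$ in the reference run. If those entries agree and $n_{i^*}\le\mu_{i^*}$, the two runs coincide. In the reference experiment, Markov's inequality and (13) give

$$\Pr(n_{i^*}>\mu_{i^*})\le\sum_i\frac{d_i}W\,\frac{\mathbb En_i}{\mu_i}\le\frac{8\Delta^5\xi^2K'}W\le\frac18,\qquad\Pr(\pi\text{ uses }i^*)\le\frac dW\le\frac18.$$

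So the left side of (14) is at most $\frac38$. Hence $N\ge K'/2\ge cB'H^2/\epsilon^2$. Together with Section C.2, this proves Theorem 2 for additive rewards.

### C.6 General objectives

Now take $\Lambda=H$. Section C.2 and the bounds (13) are unchanged. Remove the cycles and make the gates absorbing. Put a path of $d$ states before the tree, beginning at the start state, on which every action moves forward. By (13), there are enough states and enough steps for this.

Let $x_u=1$ if the $u$-th action of the episode is action $1$, and let $x_u=-1$ otherwise. Let $R=H$ if the trajectory reaches a gate $(\{u,v\},\sigma)$ with $\sigma=x_ux_v$, and let $R=0$ otherwise.

All transitions before the launch are deterministic. So even a history-dependent policy fixes $x$ and its launch pair in advance. If that pair $i$ is wide, the policy has value $H(1+\xi\,\mathrm{cor}(\theta^i,x))/2$. A policy that does not use $i^*$ therefore loses at least $H\xi/4>\epsilon$, and Section C.5 applies unchanged. ∎
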